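# A Dichotomy for the Integrality Gap of Cyclic Crew Rostering with Connected Monotone Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the order of the worst-case additive integrality gap of cluster formulations for the Cyclic Crew Rostering Problem (CCRP). We consider rosters of $n$ rows with boundedly many row patterns, monotone rules within rows, and a rest constraint between consecutive rows, modeled by its convex hull. Duties may be left unassigned at unit cost. Fix the scopes of the rules that may be hard or discontinuous, and suppose that they connect the days of a row. The gap is then $\Theta(n/\log n)$ if each day shares a cycle of scopes with at most one other day, and $\Theta(n)$ otherwise. This holds for every clustering into intervals of at most $n/10$ rows. In the first case, a polynomial-time rounding of the row-based formulation attains the bound, and improving its order is NP-hard. For the rules of Netherlands Railways, the algorithm assigns all but $O(n/\log n)$ duties, comes within $o(n)$ of the LP-bound, respects all rest requirements, and exceeds the workload limit by a vanishing amount. Without this tolerance, an eighth of the rows may have to remain incomplete.

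**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Rounding techniques

**Keywords and phrases** Crew Planning, Basic Schedule, Integrality Gap, Hardness of Approximation

## 1 Introduction

Public transport operators commonly build their rosters in two phases. The first phase fixes a basic schedule, which prescribes a day off or a type of duty for every cell of a cyclic roster. The second phase, the Cyclic Crew Rostering Problem (CCRP), fills the cells with actual duties. The result must respect the labor regulations and should be attractive to the employees.

Solution methods for this problem depend on good LP-bounds. Breugem, Dollevoet, and Huisman [1] introduced one formulation for each partition of the roster into clusters, and compared these formulations with each other. On instances of Netherlands Railways (NS), one cluster per row gave the best bounds among the clusterings tested. Their comparison leaves open how far the bounds are from an actual roster, and whether clusters of many rows would close the remaining gap.

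Earlier work falls into three groups. Models and algorithms for rostering are developed in [2, 10, 12], and, like [1], the last of these proves results on relative strength. Worst-case guarantees are known when no basic schedule is prescribed. For periodic tasks that merely may not overlap, [7] characterizes when a balanced assignment exists, and [16] shows that a single cyclic roster costs at most one extra worker. An additive-one algorithm for interval scheduling with a mandatory break is given in [8]. Finally, a row with only a workload limit resembles a bin. Linear grouping [6] gives a sublinear additive gap for bin packing, and [4] relates this gap to the discrepancy of permutations. The gap was recently shown to be unbounded [14], even with three items per bin [3]. With two capacity constraints per bin, there is no asymptotic approximation scheme unless P = NP [15, 17]. To our knowledge, no sublinear guarantee was known for the CCRP with an arbitrary prescribed basic schedule.

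In this paper, we answer both questions up to constant factors, for monotone rules and a bounded number of row patterns. First, we round the row-based formulation with an additive loss of $O(n/\log n)$ whenever the hard and discontinuous rules within a row form a treelike structure. Rest rules have this property. Second, we show that rest rules alone can force a loss of this order, even for clusters of $n/10$ consecutive rows and, unless P = NP, for every polynomial-time algorithm. Third, we show that every connected structure outside the scope of the algorithm has a linear gap. Together, these results classify all connected structures. In none of them does enlarging the clusters from one row to $n/10$ consecutive rows change the order of the worst-case gap.

Section 2 specifies the model, and Section 3 the formulations. The main results are stated in Section 4 and applied to the rules of NS in Section 5. Section 6 concludes. The proofs are collected in Appendix A.

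## 2 Modeling the Cyclic Crew Rostering Problem

We consider one roster of $n$ cyclically ordered rows with $w$ days each. Throughout, $w$ and the integers $\sigma\ge2$ and $B\ge1$ introduced below are fixed, and hidden constants may depend on them. Numerical data are rational, and penalty functions can be evaluated in polynomial time. Section 2.1 describes the constraints, and Section 2.2 their combinatorial structure.

### 2.1 Modeling Roster Constraints

Each duty $d$ has a day, a type, and times $\operatorname{start}(d)$ and $\operatorname{end}(d)$. The *basic schedule* gives each row one of at most $\sigma$ *patterns*, in an arbitrary order. A pattern specifies a non-empty set of working days, a type for each of them, and at most $B$ row constraints. It also marks an *entry* and an *exit* day, normally its first and last working day. For every day and type, there are as many duties as cells.

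A *row constraint* $q$ has a scope $T_q$ of working days, real attributes $a_{qt}(d)$ for $t\in T_q$, and a non-decreasing function $g_q:\mathbb R\to[0,1]\cup\{\infty\}$. If the row contains duty $d_t$ on day $t$, then the penalty of $q$ is

$$g_q\Big(\sum_{t\in T_q}a_{qt}(d_t)\Big).$$

An infinite value expresses a hard constraint. Each row constraint is designated as one of three kinds.

- *Sharp.* No further assumption is made. Examples are minimum rest times and fixed penalties for short rests.
- *Smooth.* The attributes lie in $[0,1]$, and $g_q$ is finite and $B$-Lipschitz. An example is a penalty proportional to the excess over an average.
- *Tolerant.* The attributes lie in $[0,1]$, and their sum has a hard upper limit. All formulations enforce this limit exactly, but our algorithm may exceed it slightly. A limit that must hold exactly is designated as sharp.

Consecutive rows are joined by one *boundary constraint*. If $d$ is the exit duty of a row and $d'$ the entry duty of the next, its penalty is $g(\operatorname{end}(d)-\operatorname{start}(d'))$. The function $g:\mathbb R\to[0,1]\cup\{\infty\}$ is non-decreasing and depends only on the two patterns.

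Hard constraints may rule out a complete assignment, so we allow working cells to stay *open*. A *roster* assigns distinct duties of the correct day and type to some of the working cells. Its *penalty* is the sum over all constraints whose cells are filled, and it is *feasible* if this sum is finite. Its *cost* is its penalty plus the number of open cells, which equals the number of unassigned duties. We write $\mathrm{OPT}$ for the minimum cost.

### 2.2 Constraint Structures

▶ **Definition 1.** *An instance is* treelike *if the days can be partitioned into* units *of one or two days with the following property. For every pattern, the bipartite graph joining each sharp row constraint to the units that its scope meets is a forest.*

For example, rest constraints between consecutive duties form a path, with single days as units. Smooth and tolerant constraints play no role in the definition.

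A *structure* $H$ is a list of at most $B$ scopes, possibly with repetitions, together with an entry and an exit day. Its *incidence graph* joins each scope to the days it contains. We call $H$ *connected* if this graph, including all $w$ days, is connected. We call $H$ *thin* if each day shares a cycle of this graph with at most one other day.

In an *$H$-instance*, every pattern works on all $w$ days and has the entry and exit day of $H$. It has one sharp constraint for each scope of $H$, any smooth constraints, and no tolerant constraints. Days that are off in every row are simply omitted.

## 3 Family of Formulations

Section 3.1 states the formulations, and Section 3.2 relates them to those of [1].

### 3.1 Clusters and the Linear Relaxation

We consider *clusterings* $K$ that partition the roster into intervals of consecutive rows. A *roster sequence* for $k\in K$ assigns distinct duties to all working cells of $k$, with a finite penalty $c_s^k$ for the constraints inside $k$. Let $S_k$ be the set of these sequences. Let $Q$ be the set of boundary constraints between different clusters, where $q\in Q$ joins the cells $t_q$ and $t'_q$. We use two sets of non-negative variables.

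- $x_s^k$ is the weight of roster sequence $s\in S_k$.
- $y^q_{dd'}$ is the weight of the pair $(d,d')$ at boundary $q\in Q$. It exists only if the penalty $c^q_{dd'}$ of this pair is finite.

Let $\pi_{td}$ denote the total weight of the sequences that put duty $d$ in cell $t$. The relaxation is

$$\min\quad\sum_{k\in K}\sum_{s\in S_k}c_s^kx_s^k+\sum_{q\in Q}\sum_{d,d'}c^q_{dd'}y^q_{dd'}\tag{1}$$

$$\text{s.t.}\quad\sum_{s\in S_k}x_s^k=1\qquad\forall k\in K\tag{2}$$

$$\sum_t\pi_{td}=1\qquad\forall d\tag{3}$$

$$\sum_{d'}y^q_{dd'}=\pi_{t_qd},\qquad\sum_{d'}y^q_{d'd}=\pi_{t'_qd}\qquad\forall q\in Q,\ \forall d.\tag{4}$$

We denote its value by $v_K$, with $v_K=\infty$ if it is infeasible. The *row-based* formulation has one cluster per row. It has polynomial size, and we denote its value by $v$. Projecting a solution onto the rows and boundaries shows that $v\le v_K$. Moreover, $v_K$ is at most the cost of any complete roster.

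### 3.2 Modeling Boundary Constraints

Constraints (4) give the convex hull of each boundary constraint. They therefore imply the flow- and clique-based constraints of [1], and our lower bounds apply to those models as well.

If a boundary constraint has a single threshold, then (4) is equivalent to the clique-based model. Suppose that $(d,d')$ conflicts when $\operatorname{end}(d)-\operatorname{start}(d')>b$, and let $\delta$ be the violation variable. Given a set $X$ of exit duties, consider the clique-based constraint of its earliest-ending member. It implies that the weight of $X$ exceeds that of its non-conflicting partners by at most $\delta$. By the max-flow min-cut theorem, some solution of (4) puts weight at most $\delta$ on conflicting pairs.

Several thresholds have to be modeled jointly. Suppose that the exit duty ends at 18:00 or 22:00 and the next duty starts at 6:00 or 10:00, each with weight $1/2$. A minimum rest of 12 hours forces all rests to last exactly 12 hours. A separate clique-based model for rests below 16 hours nevertheless charges only half of the penalty.

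## 4 Theoretical Analysis of the Integrality Gap

Intuitively, a monotone constraint allows a duty to be replaced by any duty with a smaller attribute. A rounding procedure should therefore preserve the distribution of each attribute. We call finite measures $\nu$ and $\nu'$ *$E$-close along a function $a$* if

$$|\nu(a\le\tau)-\nu'(a\le\tau)|\le E\qquad\forall\tau\in\mathbb R.$$

Their total masses then differ by at most $E$. Multisets are regarded as counting measures.

Our first tool is the following lemma. It combines linear grouping [4, 6] with the cutting of alternating paths known from multi-budgeted matching [9].

▶ **Lemma 2.** *Let $\nu$ be a measure of mass at most $n$ on a finite set. Suppose that the set is partitioned into $O(n^{1/3})$ classes, each equipped with $O(1)$ real functions, including a constant one.*

*(i) One can compute in polynomial time a multiset in the support of $\nu$ that is $O(n^{2/3})$-close to $\nu$ within every class, along each of its functions.*

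*(ii) If $\nu$ is a fractional matching in a bipartite multigraph with $O(n)$ vertices, then the multiset can be chosen to be a matching.*

Rostering adds two difficulties. A duty occurs in several constraints, which may ask for different replacements. We handle this by forming tuples of duties for each constraint separately, and joining the tuples along the forest of Definition 1. In addition, the basic schedule need not repeat. We handle this by cutting it into blocks of logarithmic length, of which there are few different ones. The same counting argument underlies Lempel–Ziv parsing [11].

▶ **Theorem 3.** *Let $\gamma=1/(16Bw)$. Given a treelike instance with $v<\infty$, a deterministic polynomial-time algorithm finds a roster with the following properties.*

*(i) At most $(8+o(1))\,n/\log_\sigma n$ cells are open.*

*(ii) The sharp, smooth, and boundary constraints have total penalty at most $v+O(n^{1-\gamma})$. In particular, the hard ones among them are satisfied.*

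*(iii) Each tolerant limit is exceeded by at most $wn^{-\gamma}$.*

The algorithm opens one cell per block. The next theorem shows that this loss cannot be avoided. The idea is that $O(\log n)$ consecutive rows can spell out an address, and that rest constraints can force a cell to use a duty with that address. Start times then act as a stack of binary digits, an encoding known from the simulation of machines by dynamical systems [13].

▶ **Theorem 4.** *Let $H$ be connected and $\sigma\ge6$. There is a constant $c>0$ for which the following holds.*

*(i) For every sufficiently large $n$, there is an $H$-instance in which every feasible roster has at least $cn/\log n$ open cells, while $v_K=0$ for every clustering with at most $n/10$ rows per cluster.*

*(ii) It is NP-hard to distinguish $H$-instances that have a complete roster of penalty zero from those in which every feasible roster has at least $cn/\log n$ open cells.*

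*In particular, both statements hold for Monday-to-Friday rosters with six duty types and duties of 7 to 9 hours, in which the only rule is a rest of 16 hours, or 64 hours over the weekend.*

It remains to decide when the algorithm applies. The following lemma covers the thin structures, and our main theorem shows that no other connected structure has a sublinear gap.

▶ **Lemma 5.** *If $H$ is connected and thin, then every $H$-instance is treelike.*

▶ **Theorem 6.** *Let $H$ be connected and $\sigma\ge6$. For each $n\ge10$, choose any clustering $K_n$ into intervals of at most $n/10$ rows. Let $\Gamma(n)$ be the supremum of $\mathrm{OPT}-v_{K_n}$ over all $H$-instances with $n$ rows and $v_{K_n}<\infty$. Then*

$$\Gamma(n)=\begin{cases}\Theta(n/\log n)&\text{if }H\text{ is thin},\\ \Theta(n)&\text{otherwise.}\end{cases}$$

The same dichotomy holds if all penalties are finite and only complete rosters are allowed. For the upper bound, filling an open cell arbitrarily adds a penalty of at most $B+2$. For the lower bounds, replace the infinite penalties in our instances by one. Opening a cell in each violated constraint then turns a complete roster into a feasible roster of the original instance.

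## 5 Application to the Rules of Netherlands Railways

We now turn to the five rules used in [1]: Rest Time, Rest Day, Red Weekend, Workload, and Variation. Section 5.1 allows a tolerance on the workload, and Section 5.2 shows why one is needed.

### 5.1 Workload with a Tolerance

The first three rules concern the time between two consecutive duties. For each such pair they combine into one monotone step function, which includes the penalty for rests below 16 hours. These constraints form a path. The variation constraints are smooth after scaling, and we designate the workload limit as tolerant. A pattern records the days off, the duty types, and which adjacent weekends are red, so the number of patterns is bounded. Theorem 3 gives the following result.

▶ **Corollary 7.** *Consider the rules of NS from [1], with bounded duty lengths, attributes, and penalty weights, and at least one duty in each row. If $v<\infty$, then one can assign all but $O(n/\log n)$ duties in polynomial time, with penalty at most $v+O(n^{1-\gamma})$ for a constant $\gamma>0$. All rest requirements between filled cells hold exactly, and each complete row contains at most $45+O(n^{-\gamma})$ hours of work.*

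### 5.2 Workload without a Tolerance

A sharp workload limit closes cycles with the rest constraints, so the structure is no longer thin. The resulting linear gap occurs with the actual parameters of NS.

▶ **Theorem 8.** *For every $n$ divisible by four, there is a Monday-to-Friday instance with two patterns and the hard rules of NS with the following property. The relaxation is feasible for every clustering with at most $n/2$ rows per cluster, but every feasible roster has at least $n/8$ incomplete rows.*

This instance also shows that Corollary 3 of [1] needs a qualification. That corollary asserts that clusterings with the same implicit constraints give the same bound. In our instance the weekend constraints can never be violated, so they can be deleted. The row-based clustering and the single cluster then model the same constraints implicitly, but only the first relaxation is feasible. The reason is that combining sequences, as in the proof of Lemma 1 of [1], may repeat a duty within a cluster. Our proofs do not use these statements.

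## 6 Conclusion

In this paper, we classified the connected structures of monotone roster rules by their worst-case integrality gap, for a bounded number of row patterns. Thin structures have gap $\Theta(n/\log n)$, and all others have a linear gap. For thin structures, rounding the row-based formulation gives the best possible order of additive error in polynomial time, unless P = NP. For the rules of NS, a vanishing tolerance on the workload makes the loss sublinear, whereas clusters spanning half of the roster do not.

These results are asymptotic, and the lower bounds use a time resolution that becomes finer as $n$ grows. The instances of Theorem 4 also use other rest parameters and duty types than NS, so we do not claim that Corollary 7 is tight for the parameters of NS. It also remains open for which structures that are not thin a polynomial-time algorithm can come within $o(n)$ of the best complete roster.

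## A Proofs

We use two elementary facts.

**(F1)** If multisets $X$ and $Y$ are $E$-close along $a$, then all but at most $E$ members of $Y$ can be matched to distinct members of $X$ with no larger value of $a$. Indeed, a subset $Y'$ of $Y$ with largest value $\tau$ has $X(a\le\tau)\ge|Y'|-E$ possible partners. The claim follows from the deficiency form of Hall's theorem.

**(F2)** Consider a random assignment of duties to all working cells. Suppose that it always has penalty zero, never repeats a duty within a cluster of $K$, and uses each duty once in expectation. Its distributions on the clusters and boundaries then satisfy (2)–(4), so $v_K=0$.

### A.1 Proof of Lemma 2

Let $\Delta=\lceil n^{2/3}\rceil$. Consider a class $X$ and one of its functions $a$. For $j=1,\dots,\lfloor\nu(X)/\Delta\rfloor$, let $\tau_j$ be the least value for which $X\cap\{a\le\tau_j\}$ has mass at least $j\Delta$. We call $X$ and the sets $X\cap\{a<\tau_j\}$ and $X\cap\{a\le\tau_j\}$ *checkpoints*. Over all classes and functions, there are $M=O(n^{1/3})$ checkpoints.

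Every set $X\cap\{a\le\tau\}$ lies between two sets, each a checkpoint or empty, whose masses differ by at most $\Delta$. It therefore suffices to preserve the mass of each checkpoint up to $O(n^{2/3})$.

For (i), consider the non-negative vectors on the support of $\nu$ that agree with $\nu$ on all checkpoints. A vertex of this polytope has at most $M$ non-zero entries. Rounding them down changes each checkpoint by at most $M$.

For (ii), add the degree constraints of a fractional matching, and compute a vertex $z$ of the resulting polytope. Let $F$ be the set of edges with $0<z_e<1$. Call an endpoint of $F$ *tight* if its degree constraint holds with equality. Each tight endpoint meets at least two edges of $F$. Moreover, $|F|$ is at most $M$ plus the number of tight endpoints, since otherwise $z$ could be perturbed on $F$ in two opposite directions. Hence

$$\sum_{i\text{ tight}}(\deg_F(i)-2)+\sum_{i\text{ not tight}}\deg_F(i)\le2M.$$

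Delete each edge of $F$ that has an endpoint which is not tight or has degree at least three in $F$. By the inequality, this removes at most $6M$ edges. The remaining $O(n)$ edges of $F$ form paths and even cycles, on which adjacent values sum to one. Delete $O(n/L)$ further edges so that every component has at most $L=\lceil n^{1/3}\rceil$ edges.

Each component $C$ now consists of two matchings, with values $\alpha_C$ and $1-\alpha_C$. Let the numbers $\alpha_C$ vary in $[0,1]$, while keeping the joint contribution of the components to each checkpoint fixed. At a vertex of this polytope, at most $M$ of the numbers are fractional. Delete the corresponding components.

The selected matchings of the other components, together with the edges with $z_e=1$, form a matching. Each checkpoint has changed by at most $6M+O(n/L)+ML=O(n^{2/3})$. ◀

### A.2 Proof of Theorem 3

Let $(x,y)$ be an optimal solution of the row-based formulation, and put

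$$r=\lfloor\tfrac18\log_\sigma n\rfloor,\qquad\eta=1/\lceil n^\gamma\rceil,\qquad E=n^{2/3}.$$

We may assume that $n$ is large, so that $r\ge1$.

*Classes.* Cut the roster into $\lceil n/r\rceil$ *blocks* of at most $r$ consecutive rows. The *word* of a block is its sequence of patterns. There are at most $2\sigma^r=O(n^{1/8})$ words. Let $n_u$ be the number of blocks with word $u$. The *slot* $(u,j)$ consists of the $j$-th rows of these blocks, which all have the same pattern.

The *color* of a roster sequence for a row lists the following numbers, each rounded up to a multiple of $\eta$:

- the penalty of each sharp constraint;
- each attribute $a_{qt}(d_t)$ of each smooth or tolerant constraint.

The list has at most $Bw$ entries, so each slot has $O(n^{1/16})$ colors. A *class* $\kappa$ is a slot together with a color. There are $O(n^{3/16}\log n)$ classes.

Let $\mu_\kappa$ be the measure on the sequences of this color that is obtained by summing $x$ over the rows of the slot. Let $m_\kappa$ be its mass, and discard the classes with $m_\kappa=0$. Let $c_\kappa\le B$ be the least penalty of a sequence in its support. Then $\sum_\kappa m_\kappa c_\kappa$ is at most the first term of (1).

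*Distributing the duties.* A *piece* is the restriction of a sequence to a unit $U$ that contains at least one of its working days. For each sharp constraint $q$ meeting $U$, define

$$a_{qU}=\sum_{t\in T_q\cap U}a_{qt}(d_t).$$

This is a function of pieces, and hence also of sequences.

For each unit $U$, we form a multigraph. Its vertices are the duties on the days of $U$, together with a private dummy for each duty. For each class $\kappa$ and each piece in the projection of $\mu_\kappa$ onto $U$, add an edge weighted by the projected mass. The edge joins the two duties of the piece, or its only duty and the dummy of that duty. The multigraph is bipartite because $|U|\le2$. By (3), the weights form a fractional matching, and by (2) its mass is at most $n$.

Apply Lemma 2(ii) with the functions $a_{qU}$. Also include $-\operatorname{start}$ of the entry duty and $\operatorname{end}$ of the exit duty, whenever the respective day lies in $U$. We obtain sets $P_{\kappa U}$ of pieces that are $O(E)$-close to $\mu_\kappa$ along these functions. In particular, $|P_{\kappa U}|=m_\kappa\pm O(E)$. No duty occurs in two selected pieces.

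*Assembling rows.* Fix a class $\kappa$. By Lemma 2(i), there is a multiset of sequences from the support of $\mu_\kappa$ that is $O(E)$-close to $\mu_\kappa$ along all $a_{qU}$. We call its members *templates*. Templates may share duties, since they serve only for comparison.

Consider a sharp constraint $q$. For each unit $U$ meeting $T_q$, (F1) matches all but $O(E)$ templates to distinct pieces of $P_{\kappa U}$ with no larger value of $a_{qU}$. If a template is matched for all these units, we call its partners a *$q$-tuple*. This gives at least $m_\kappa-O(E)$ disjoint $q$-tuples. By monotonicity, the penalty of $q$ on a $q$-tuple is at most its penalty on the template.

We now add the sharp constraints to the forest of Definition 1 one at a time, ignoring units without working days. For each current component, we maintain at least $m_\kappa-O(E)$ disjoint partial rows. Each partial row has one piece for every unit of the component, and contains a $q$-tuple for every constraint $q$ of the component. Initially, the partial rows are the pieces themselves.

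When $q$ is added, its units lie in different components, since the graph is a forest. In each of these units, only $O(E)$ pieces belong to no partial row. Discard the $O(E)$ $q$-tuples that contain such a piece. Every other $q$-tuple selects one partial row from each of the components, and different $q$-tuples select different partial rows. Merging the selected partial rows preserves the invariant. After at most $B$ steps, combine the partial rows of the remaining components arbitrarily.

We obtain a set $R_\kappa$ of $m_\kappa\pm O(E)$ complete rows, which use all but $O(E)$ pieces of each $P_{\kappa U}$. Compare such a row with a sequence attaining $c_\kappa$. Each sharp penalty is larger by at most $\eta$, because the templates have the same color as that sequence. Each attribute of a smooth or tolerant constraint differs by at most $\eta$, because every piece comes from a sequence of that color. Thus (iii) holds, and the sharp and smooth penalties of the row sum to at most $c_\kappa+O(\eta)$.

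*Assembling blocks.* Let $R_{uj}$ be the union of the sets $R_\kappa$ over the colors of slot $(u,j)$. Note that $n^{1/16}E\le n^{3/4}$. Hence $R_{uj}$ is $O(n^{3/4})$-close to the sum of $x$ over the slot, both along $-\operatorname{start}$ of the entry duty and along $\operatorname{end}$ of the exit duty. In particular, $|R_{uj}|=n_u\pm O(n^{3/4})$.

Sum $y$ over the $n_u$ boundaries between slots $(u,j)$ and $(u,j+1)$. These boundaries have the same penalty function. Apply Lemma 2(i) to the resulting measure on pairs $(d,d')$, using $\operatorname{end}(d)$, $-\operatorname{start}(d')$, and the penalty as functions. This gives a multiset of template pairs. A total penalty equals the integral over $\tau\in[0,1]$ of the mass with penalty above $\tau$. The total penalty of the templates therefore exceeds that of the measure by $O(E)$ at most.

By (4) and (F1), all but $O(n^{3/4})$ templates $(d,d')$ can be given their own row of $R_{uj}$ that ends no later than $d$, and their own row of $R_{u,j+1}$ that starts no earlier than $d'$. Link these two rows. The penalty of the link is at most that of its template, and only $O(n^{3/4})$ rows on either side remain unlinked.

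Following the links from $R_{u1}$ gives at least $n_u-O(rn^{3/4})$ disjoint chains of rows that spell the word $u$. Place as many chains as possible in the blocks with word $u$, and leave the other blocks open. Finally, open the entry cell of the first row of every block. This removes all boundary constraints between blocks.

*Accounting.* The number of open cells is at most

$$\lceil n/r\rceil+O(n^{1/8}\cdot rn^{3/4}\cdot rw)=(8+o(1))\,\frac{n}{\log_\sigma n}.$$

The rows have total penalty at most $\sum_\kappa(m_\kappa+O(E))(c_\kappa+O(\eta))$. The links have total penalty at most the second term of (1) plus $O(E)$ per slot. The sum is at most

$$v+O(\eta n)+O(n^{3/16+2/3}\log n)=v+O(n^{1-\gamma}).$$

The procedure solves polynomially many linear programs and bipartite matching problems, each of polynomial size. ◀

### A.3 Proof of Theorem 4

Let $\Phi$ be a CNF formula with $m\ge2$ clauses. We assume that each clause has two or three distinct variables and is either *positive* (no negations) or *negative* (only negations). We also assume that each variable occurs in at least one and at most six clauses. We first turn $\Phi$ into an instance, and then choose $\Phi$ for each of the two statements.

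*Moves.* There are six *letters*, one for each pattern. A *move* consists of a letter and two numbers $\mathrm{in},\mathrm{out}\in[0,1]$, related as follows for $b\in\{0,1\}$.

| Letter | Relation |
|---|---|
| $\mathsf{push}_b$ | $\mathrm{out}=(\mathrm{in}+b)/2$ |
| $\mathsf{pop}_b$ | $\mathrm{out}=2\,\mathrm{in}-b$ |
| $\mathsf{test}$ | $\mathrm{out}=\mathrm{in}$ |
| $\mathsf{reset}$ | $\mathrm{in}=1$ and $\mathrm{out}=0$ |

Each move supplies one duty for every day. On the entry day, the duty has the letter as its type and carries the two numbers of the move. On every other day there is a single type, and both numbers of the duty equal the out-value of the move. A duty starts at time $8+\mathrm{in}$ and ends at time $16+\mathrm{out}$.

Choose a path $t_1,q_1,t_2,\dots,t_k$ from the entry day to the exit day in the incidence graph of $H$. Let $q_i$ be the hard constraint $\mathrm{out}(d_{t_i})\le\mathrm{in}(d_{t_{i+1}})$. Let the boundary constraint be $\mathrm{out}(d)\le\mathrm{in}(d')$. All other penalties are zero. For the path from Monday to Friday, these are exactly the rest requirements named in the theorem.

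The move of a filled row is the move that supplied its entry duty. In a feasible roster, the moves of two consecutive filled rows satisfy

$$\mathrm{out}(\text{first move})\le\mathrm{in}(\text{second move}).\tag{5}$$

Conversely, an assignment of moves to rows that respects the letters and satisfies (5) has penalty zero when each move brings its own $w$ duties.

*Construction.* Let $\ell=\lceil\log_2m\rceil$, and give each clause its own address $A=\sum_{j=1}^{\ell}b_j2^{j-1}$ with $b_j\in\{0,1\}$. A *visit* to this clause is the sequence of rows

$$\mathsf{push}_{b_1},\dots,\mathsf{push}_{b_\ell},\ \mathsf{test},\ \mathsf{pop}_{b_\ell},\dots,\mathsf{pop}_{b_1}.$$

For a bit $\beta\in\{0,1\}$, the pushes carry $\beta/2$ to $(A+\beta/2)/2^\ell$, and the pops carry it back. All values on the way lie in $[0,1)$. For every visit and both bits, we create these $2\ell$ push and pop moves.

The *segment* of a variable visits first its positive clauses and then its negative clauses. For a clause with address $A$ and $p$ variables, we create $2p-1$ test moves with values $(A+\beta/2)/2^\ell$. A positive clause has $p$ of them with $\beta=1$ and $p-1$ with $\beta=0$. For a negative clause, these numbers are interchanged.

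To absorb the unused moves, we add one *spare* row with the same letter for each push or pop row of a segment. We also add $p-1$ spare test rows for each clause with $p$ variables. Every segment and every spare row is followed by a reset row, which has its own reset move. There are now equally many moves and rows of each letter, and there are $\Theta(m\log m)$ rows. Condition (5) always holds next to a reset.

If $\Phi$ is satisfiable, let each segment use the moves whose bit is the truth value of its variable. Since every clause is satisfied, there are enough test moves. Placing the remaining moves in the spare and reset rows gives a complete roster of penalty zero.

*Decoding a roster.* We claim that a feasible roster with $o$ open cells yields a truth assignment that violates at most $6o$ clauses. Call a variable *intact* if its segment has no open cell.

Consider a visit of an intact variable to address $A$. Let $\xi$ be the in-value of its first move, $\theta$ the value of its test move, and $\xi'$ the out-value of its last move. The push and pop maps are increasing, so (5) gives $\theta\ge(A+\xi)/2^\ell$ and $\xi'\ge2^\ell\theta-A$. Every pop move has an out-value below one. Therefore

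$$0\le\xi\le2^\ell\theta-A\le\xi'<1.$$

It follows that the test move belongs to the clause with address $A$, and that its bit satisfies $\xi\le\beta/2\le\xi'$. By (5), the bits are non-decreasing along the segment.

Set an intact variable to true exactly if it has bit 1 at some positive clause, and set the other variables arbitrarily. Consider a clause whose $p$ variables are all intact. Their visits use $p$ distinct test moves of this clause. If the clause is positive, one of these has bit 1, so its variable is true. If the clause is negative, one of them has bit 0. That variable has bit 0 at all earlier visits, so it is false. In both cases the clause is satisfied. At most $o$ variables are not intact, which proves the claim.

*Proof of (ii).* Feige [5, Proposition 2.1.2] considers formulas in which each clause has three distinct variables and each variable occurs in five clauses. He proves that, for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$-fraction of the clauses.

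Given such a formula with $m_0$ clauses, replace the literals $z$ and $\neg z$ by new variables $z^+$ and $z^-$. For each $z$, add the clause $\neg z^+\vee\neg z^-$. The resulting formula $\Phi$ has the required form and $\Theta(m_0)$ clauses. It is satisfiable if the original formula is.

If an assignment violates $j$ clauses of $\Phi$, then setting $z=z^+$ violates at most $5j$ original clauses. In the second case of Feige's result, every feasible roster therefore has at least $\varepsilon_0m_0/30=\Omega(n/\log n)$ open cells.

*Proof of (i).* Let $\Phi$ consist of $h$ disjoint copies of the following formula. It has three variables, and both a positive and a negative clause for each pair of them. Each copy is unsatisfiable, so every feasible roster has at least $h/6$ open cells.

Each copy has four *parts*, counted with their reset rows. Three are the segments, with $\lambda=8\ell+5$ rows each. The fourth collects the spare rows and has $48\ell+12$ rows. A copy thus has at most $9\lambda$ rows.

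Take $h$ maximal such that the construction has at most $n$ rows. List the first parts of all copies, then the second parts in the same order, and so on. Pad with reset rows and reset moves to reach $n$ rows. We have $h=\Theta(n/\log n)$ and, by maximality, $n<9(h+1)(\lambda+8)$. Two parts of one copy are separated in both directions by at least $(h-1)\lambda$ rows, which exceeds $n/10$ for large $n$. Hence a cluster meets at most one part of each copy.

We assign moves at random. Each reset row uses its own move. Each segment draws a fair bit and uses its own push and pop moves for that bit. At each clause, it picks a test move with that bit uniformly. Each spare push or pop row picks uniformly one of the two moves created for the corresponding segment row. The spare test row of a clause picks uniformly one of the two test moves of that clause that have the same bit.

Each push or pop move is used with probability $1/2$ by its segment and with probability $1/2$ by its spare row. The single test move of a clause has expected use $2\cdot\frac12=1$. Each of the two identical ones has expected use $2\cdot\frac14+\frac12=1$. Condition (5) always holds. No part repeats a move, and different copies use different moves, so no cluster repeats a duty. By (F2), $v_K=0$. ◀

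### A.4 Proof of Lemma 5

Consider a maximal 2-connected subgraph of the incidence graph that contains a cycle. Any two of its vertices lie on a common cycle, so by thinness it contains exactly two days. It therefore consists of these two days and all $j\ge2$ scopes that contain both. Again by thinness, different subgraphs of this kind have disjoint pairs of days. Take these pairs and the remaining single days as units.

The cycle rank of the incidence graph is the sum of $j-1$ over these subgraphs. Merging a pair into a unit removes one vertex and $j$ edges, and keeps the graph connected. After all pairs have been merged, the cycle rank is zero, so the graph is a tree. ◀

### A.5 Proof of Theorem 6

If $H$ is thin, the upper bound follows from Lemma 5, Theorem 3, and $v\le v_{K_n}$. The lower bound is Theorem 4(i). For every $H$, the empty roster shows that $\Gamma(n)\le wn$. It remains to construct a linear gap when $H$ is not thin.

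Let $m=2\lfloor n/4\rfloor$. For every day, create one duty for each address $A\in\{1,\dots,m\}$ and each bit $\beta\in\{0,1\}$, all of the same type. Write $A_t$ for the address used on day $t$ of a row. We choose hard constraints that force three days to use the same address, and that hold whenever all addresses in the row agree.

Suppose first that the incidence graph has a cycle through at least three days. Let each scope on the cycle require that the address of the preceding day is at most that of the following day. All addresses on the cycle are then equal.

Otherwise, every cycle contains exactly two days. Since $H$ is not thin, there are distinct days $t,t',t''$ such that $t$ and $t'$ share scopes $q_1\ne q_2$, while $t$ and $t''$ share scopes $q_3\ne q_4$. There are three cases.

- If the four scopes are distinct, use them for the four inequalities that express $A_t=A_{t'}$ and $A_t=A_{t''}$.
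- If $\{q_1,q_2\}=\{q_3,q_4\}$, impose $2A_t\le A_{t'}+A_{t''}$ and $A_{t'}^2+A_{t''}^2\le2A_t^2$. These imply $(A_{t'}-A_{t''})^2\le0$, and then $A_t=A_{t'}=A_{t''}$.
- If exactly one scope is shared, say $q_1=q_3$, then $t',q_1,t'',q_4,t,q_2$ is a cycle through three days. This was excluded.

All other penalties, including those at the boundaries, are zero.

We use four patterns, indexed by $000$, $011$, $101$, and $110$, with $m/2$ rows each. A pattern prescribes the bits on the three chosen days. Each of these days occurs in one of the inequalities above, so a wrong bit can be excluded by giving it a sufficiently large attribute there. The remaining rows, at most three, have a fifth pattern with zero penalties and their own type and duties.

Any two of the four triples agree in some position. Two complete rows with the same address on the chosen days would therefore share a duty. Hence at most $m$ of the $2m$ rows are complete, and $\mathrm{OPT}\ge m$.

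On the other hand, give these rows uniformly random addresses that are distinct within each cluster. This is possible because $n/10\le m$. Each row uses its address on all days, with the prescribed bits on the chosen days and fair bits elsewhere. The remaining rows use their own duties. Every duty is used once in expectation, so $v_{K_n}=0$ by (F2). ◀

### A.6 Proof of Theorem 8

Let $m=n/2$ and $\varepsilon=1/(100m)$. For each $A\in\{1,\dots,m\}$ and $\beta\in\{0,1\}$, create the following three duties. Times are in hours after midnight.

| Day | Start | End | Length |
|---|---|---|---|
| Monday | $14+(9A-\beta)\varepsilon$ | $23+3A\varepsilon$ | $9+(\beta-6A)\varepsilon$ |
| Tuesday | $11+3A\varepsilon$ | $20+(6A+\beta)\varepsilon$ | $9+(\beta+3A)\varepsilon$ |
| Wednesday | $8+(6A+1)\varepsilon$ | $17+(9A+\beta+1)\varepsilon$ | $9+(\beta+3A)\varepsilon$ |

On Thursday, there are $n$ duties from 8 to 17. On Friday, there are $m/2$ early duties from 8 to 17 and $3m/2$ late duties from 14 to $23-2\varepsilon$. Friday is the only day with two types, and we call a row early or late accordingly. There are no night duties.

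The hard rules require 12 hours of rest between weekdays, at most 60 hours of rest over a weekend, and a workload of at most 45 hours per row. Every weekend here lasts at least 63 hours, and the rests after Wednesday and Thursday always exceed 12 hours.

Let $(A_i,\beta_i)$, for $i=1,2,3$, describe the first three duties of a complete row. The other two rest requirements are equivalent to $A_1\le A_2\le A_3$. The workload limit reads

$$3(A_2+A_3-2A_1)+\beta_1+\beta_2+\beta_3\le\begin{cases}0&\text{in an early row,}\\2&\text{in a late row.}\end{cases}$$

A complete row is therefore feasible exactly if its three addresses agree, and its bits are $000$ in an early row or differ from $111$ in a late row.

Suppose that a feasible roster has $p$ complete early rows and $p'$ complete late rows. A complete early row leaves only the bits $111$ at its address, so no other complete row uses that address. Every other address serves at most two complete rows. Thus $p+p'/2\le m$. Since $p'\le3m/2$, we obtain $p+p'\le7m/4=7n/8$.

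For the relaxation, give the rows of each cluster distinct, uniformly random addresses. This is possible because a cluster has at most $m$ rows. Early rows use $000$, and late rows choose uniformly among $011$, $101$, and $110$. On Thursday and Friday, each cluster draws duties of the required types uniformly without replacement.

A duty with bit 1 has expected use $\frac1m\cdot\frac{3m}2\cdot\frac23=1$. A duty with bit 0 has expected use $\frac1m\left(\frac m2+\frac{3m}2\cdot\frac13\right)=1$. The Thursday and Friday duties also have expected use one. By (F2), the relaxation is feasible. ◀
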